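# Duplication Beyond Group Privacy: A Staircase Bound on Extraction under Pure Replace-One Differential Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

A secret that occurs $k$ times in a training set is usually analyzed by group privacy, which allows the probability that an extraction attack misses it to fall like $e^{-k\varepsilon}$. We show how far this analysis can be improved under pure $\varepsilon$-differential privacy with replace-one neighbors. For a secret uniform on $N$ values and a list of $m<N$ guesses, the group-privacy bound on the posterior odds is attained if and only if $e^{(k-1)\varepsilon}\le (N-1)/m$. Beyond that point we prove a stronger bound, using corpora that mix several secrets in decreasing multiplicities. It is exact for $m=1$ and for $k=2$. For all $m\le N/2$ we construct a mechanism that meets it up to a factor polynomial in $\min\{m,k\}$.

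Two laws follow as $k\to\infty$ with $\varepsilon$ fixed. For fixed $m\le N/2$, the optimal miss probability is $\Theta(e^{-\frac{m}{m+1}k\varepsilon})$. Over all priors and budgets whose guessing baseline is at most a fixed $\kappa\le 1/2$, it is
$$\exp\Big(-k\varepsilon+\sqrt{2k\varepsilon\ln(1/\kappa)}+O(\log k)\Big).$$
Neither effect occurs under add/remove neighbors.

## 1 Introduction

Repeated text is much easier to extract from a language model than text seen once [2], and auditors insert their canaries many times for the same reason [3]. Differential privacy (DP) covers such records through group privacy: $k$ copies cost $k\varepsilon$ [4, 5]. This raises the question of whether a private algorithm can really spend all of that budget on making the record extractable.

Che, Xu and Yuan [1] solve two neighboring problems. They find the exact $k$-copy constant for counterfactual memorization under pure DP with replace-one neighbors. They also find the exact one-copy extraction frontier under add/remove neighbors, which depends on the prior and the list budget only through a guessing baseline $\kappa$. For extraction of duplicates they appeal to group privacy, and under replacement their bound and their construction differ by a factor of two in $\varepsilon$. With $k$ copies this gap is exponential. The probability of missing the secret is known only to lie between the orders $e^{-k\varepsilon}$ and $e^{-k\varepsilon/2}$.

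We show that, for a uniform secret and a list of size $2\le m\le N/2$, neither order is correct. The obstruction comes from datasets that the extraction game never produces. Suppose a corpus holds $m+1$ different secrets, each repeated $k/(m+1)$ times. The list must omit one of them, and $mk/(m+1)$ replacements turn the corpus into $k$ copies of the omitted secret. Unequal multiplicities strengthen this argument so that it survives when $m$ is unbounded. The harder task is to show that essentially no other obstruction exists.

**Contributions.** Unless stated otherwise, privacy is pure and neighbors are replace-one.

- **The staircase bound** (Section 4, Theorem 4.1): an explicit lower bound on the miss probability, valid for every prior. For $m\ge2$ it cannot be derived from the group trade-off between planted datasets (Proposition 4.2).
- **The exact boundary** (Section 5, Theorem 5.1): for uniform priors, a necessary and sufficient condition for group privacy to be tight, and exactly optimal mechanisms in three regimes. This gives the exact $k$-copy entropy threshold at risk levels $\tau\le1/2$.
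- **Achievability** (Section 6, Theorem 6.1): for uniform priors with $m\le N/2$, a mechanism within a polynomial factor of the staircase bound. It yields the exponent $m/(m+1)$ and the square-root correction with its sharp constant (Corollary 6.2).

Section 2 compares these results with earlier work. The appendices contain the proofs.

## 2 Related Work

**Bounds on reconstruction and extraction.** Bounding attack success by a function of a prior baseline goes back to reconstruction robustness [6] and its $f$-DP forms [7, 1]. Under replacement, pure DP bounds the posterior odds; see Swanberg et al. [8, Theorem 3.2]. With $k\varepsilon$ in place of $\varepsilon$, this gives the group bound (2) below. For $k=1$, subset selection [10] attains it, and we claim no novelty for that case.

For a single guess, Mahloujifar, Melis and Chaudhuri [9] prove a sharper $f$-DP bound. Combined with the exact group trade-off of [5], it gives the case $m=1$ of our lower bound. Our contribution for $m=1$ is the matching algorithm.

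**Packing and private selection.** Like packing arguments [11], recently applied to voting margins in [12], our lower bound sums group-privacy inequalities over disjoint events. Packing uses that the sum is at most one. We use an exhaustive family of events, whose sum is at least one, and optimize the central dataset.

On the algorithmic side, the exponential mechanism [13] misses with probability of order $e^{-k\varepsilon/2}$. Scoring a subset by how many records must change to make it correct appears in [14]. Searching for the first favorable rank is an idea of the large margin mechanism [15].

**Extending private mechanisms.** Borgs, Chayes, Smith and Zadik [16] extend any private mechanism from a subset of datasets by normalizing an envelope of densities, at the cost of doubling $\varepsilon$. Our lower bound reflects the fact that such an envelope can have total mass below one. Our upper bound has to avoid the doubling. The add/remove mechanism in Proposition 4.2 is an instance of the distance-to-boundary construction of [17].

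*Table 1. The optimal miss probability, compared with the earlier results known to us. The first three rows use the uniform prior. The last two take $k\to\infty$ with the other parameters fixed.*

| Regime | Earlier bound | Earlier mechanism | This paper |
|---|---|---|---|
| $e^{(k-1)\varepsilon}\le\frac{N-1}{m}$ | $\beta_{\rm grp}$ | exact for $k=1$ | exact throughout |
| $m=1$ | $1/\Sigma$ | exact for $k=1$ or $N=2$ | exact throughout |
| $2\le m\le N/2$ | $\Omega(e^{-k\varepsilon})$ | $O(e^{-k\varepsilon/2})$ | $\Theta(e^{-\frac{m}{m+1}k\varepsilon})$ |
| baseline $\kappa\le\frac12$ | $\Omega(e^{-k\varepsilon})$ | $O(e^{-k\varepsilon/2})$ | $e^{-k\varepsilon+\sqrt{2k\varepsilon\ln(1/\kappa)}+O(\log k)}$ |

## 3 Preliminaries and the Game Framework

### 3.1 Notation and definitions

**Notation.** Fix $\varepsilon>0$ and put $r=e^{-\varepsilon}$. An algorithm is $\varepsilon$-DP if replacing one record changes the probability of every output event by a factor of at most $e^\varepsilon$. We write $\bar f(b)=\min\{e^\varepsilon b,\,1-r(1-b)\}$, $x_+=\max\{x,0\}$ and $(x)_j=x(x-1)\cdots(x-j+1)$.

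**Definition 3.1 ($k$-copy extraction game, after [1]).** A prefix $c$ is public, and a secret $z$ is drawn from a prior $\pi$. The training set consists of $k$ copies of the document $(c,z)$ and a corpus $S_-\sim\mathcal D^{n-k}$ independent of $z$. A protocol that does not know $z$ examines the released model and outputs a list $\Lambda$ with $|\Lambda|\le m$. Its *miss probability* is
$$\beta=1-\mathrm{Ext}=\Pr[z\notin\Lambda].$$
The *baseline* is $\sup_{|\Lambda|\le m}\pi(\Lambda)$.

For the uniform prior on $N>m$ secrets, let $\beta^*(N,m,k)$ be the infimum of $\beta$ over corpora, $\varepsilon$-DP training algorithms and protocols. Let $\beta^*_\kappa(k)$ be the infimum taken also over all priors and budgets with baseline at most $\kappa$.

In the uniform case the baseline is $\kappa=m/N$. We use
$$q_j=\frac{(m)_j}{(N)_j},\qquad w_j=\frac{(m)_j}{(N-1)_j},\qquad q_j-q_{j+1}=(1-\kappa)w_j. \tag{1}$$
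Here $q_j$ is the probability that a uniformly random $m$-set contains $j$ given secrets. Summing (1) gives $\sum_{j=0}^m w_j=1/(1-\kappa)$. The *group bound* is
$$\beta\ \ge\ \beta_{\rm grp}:=\frac{1-\kappa}{1-\kappa+\kappa e^{k\varepsilon}}. \tag{2}$$

A *list mechanism* maps a multiset of $k$ secrets to a random $m$-set of secrets. It is enough to construct these.

**Lemma 3.2 (reduction).** Suppose an $\varepsilon$-DP list mechanism, given $k$ copies of any $z$, omits $z$ with probability at most $\beta$. Then $\beta^*(N,m,k')\le\beta$ for every $k'\ge k$.

### 3.2 Threat model

The lower bounds allow the adversary to read the whole model and to know $S_-$. The constructions need only the next-token queries of [1]. Privacy is required on all datasets, including those in which different secrets follow the same prefix.

## 4 The Staircase Bound

Every way of dividing the $k$ copies among several secrets gives a constraint.

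**Theorem 4.1.** Let the training algorithm be $\varepsilon$-DP under replace-one neighbors.

**(i)** If the baseline is at most $\kappa<1$, then for all nonnegative integers $\nu_0,\nu_1,\dots$ with sum $k$,
$$\beta\sum_{j\ge0}\kappa^j e^{(k-\nu_j)\varepsilon}\ \ge\ 1.$$

**(ii)** For the uniform prior on $N>m$ secrets, $\beta\ge1/\Sigma$, where
$$\Sigma:=\min_{\nu_0+\dots+\nu_m=k}\ \sum_{j=0}^m w_j\,e^{(k-\nu_j)\varepsilon} \tag{3}$$
and the minimum is over nonnegative integers.

The proof (Appendix A) plants $\nu_j$ copies of the $j$-th of several random secrets and asks which is the first one that the list omits. The choice $\nu=(k,0,\dots)$ returns (2).

Raising $\nu_j$ from $i$ to $i+1$ lowers the sum in (3) by an amount proportional to $w_jr^i$. The best choice therefore collects the $k$ largest of these numbers. For large lists, its multiplicities descend in steps of about $\ln(1/\kappa)/\varepsilon$, which explains the name.

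For example, take $\varepsilon=\ln2$, $k=10$ and $\kappa=1/2$, so that the attack need only rank a canary in the upper half of the candidates. The group bound gives $\beta\ge1/1025$. The staircase $(4,3,2,1)$ gives $\beta\ge1/384$.

Both replacement and the mixed corpora are essential.

**Proposition 4.2 (where $e^{-k\varepsilon}$ is achievable).** Fix $\varepsilon$ and the uniform prior on $N>m$ secrets.

**(i)** Under add/remove $\varepsilon$-DP, the optimal miss probability is $1-\bar f^{\circ k}(m/N)=\Theta(e^{-k\varepsilon})$.

**(ii)** If $m\ge2$, there are laws $P_z$ on lists with miss probability $O(e^{-k\varepsilon})$ that obey the exact group trade-off $P_z(E)\le\bar f^{\circ k}(P_{z'}(E))$ for all $z,z'$ and all events $E$.

## 5 The Exact Boundary

**Theorem 5.1.** Let $1\le m<N$ and $k\ge1$. Then $\beta^*(N,m,k)=1/\Sigma$ in each of the following cases.

**(a)** $e^{(k-1)\varepsilon}\le(N-1)/m$. Here $1/\Sigma=\beta_{\rm grp}$.

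**(b)** $m=1$. Here $\Sigma=\min_{0\le\ell\le k}\big(e^{\ell\varepsilon}+e^{(k-\ell)\varepsilon}/(N-1)\big)$.

**(c)** $k\le m+1$ and $w_{k-1}e^\varepsilon\ge1$. Here $1/\Sigma=(1-\kappa)r^k/\big(r+(1-r)q_k\big)$.

Moreover, $\beta^*(N,m,k)=\beta_{\rm grp}$ if and only if (a) holds.

Cases (a) and (c) together cover $k=2$ for all parameters. At $N=2$, case (b) makes $1-2\beta^*$ equal to the $k$-copy memorization constant of [1, Lemma 4.4]. That constant is thus the two-candidate instance of (3).

The proof is in Appendix B. In case (a), a random subsample of the records vetoes the lists that omit them. When several different secrets veto a list, the veto is partly forgiven, by an amount that makes the total weight independent of the data. Normalization then costs no privacy.

**Corollary 5.2 (entropy threshold for $k$ copies).** Let $0<\tau\le1/2$ and
$$H_k^*=\log_2(m/\tau)+\log_2\big(\tau+(1-\tau)e^{k\varepsilon}\big).$$
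Every prior with $H_\infty\ge H_k^*$ has $\mathrm{Ext}\le\tau$ against every replace-one $\varepsilon$-DP algorithm. For every uniform prior with $H_\infty<H_k^*$, some such algorithm and protocol have $\mathrm{Ext}>\tau$.

At these risk levels, the rule $k\varepsilon\log_2e+\log_2(m/\tau)$ suggested in [1] is therefore within one bit of optimal. The large improvements concern attacks that succeed reliably.

## 6 Achievability for Any Number of Copies

**Theorem 6.1.** There is an absolute constant $C$ such that, for all $\varepsilon>0$, $k\ge1$ and $1\le m\le N/2$,
$$\frac1\Sigma\ \le\ \beta^*(N,m,k)\ \le\ \frac{(2J^*)^C}{\Sigma},\qquad J^*:=1+\min\left\{m,\ k,\ \sqrt{\frac{2k\varepsilon}{\ln(N/m)}}\right\}.$$

The proof is in Appendix C. The sorted counts of $k$ records cannot all exceed the optimal staircase, and the first rank at which they fail identifies a set of secrets that the list can afford to contain. We give each candidate set a cost that measures its distance from this situation.

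Small weights decay with this cost at the full rate $\varepsilon$ per record and are never renormalized. Large weights vary at rate $\varepsilon/4$ and absorb the whole normalization. Since the large weights carry at least two thirds of the mass, the remaining $3\varepsilon/4$ is enough to pay for it.

**Corollary 6.2 (two laws for duplicates).**

**(i)** For fixed $\varepsilon$, $N$ and $m\le N/2$,
$$\beta^*(N,m,k)=\Theta\big(e^{-\frac m{m+1}k\varepsilon}\big).$$

**(ii)** For $0<\kappa\le1/2$ and $a=\ln(1/\kappa)$,
$$\ln\frac1{\beta^*_\kappa(k)}=\max_{j=0,1,2,\dots}\left\{\frac{j}{j+1}\,k\varepsilon-\frac{ja}2\right\}+O\big(\varepsilon+\ln(2+k\varepsilon/a)\big),$$
with an absolute implied constant. For fixed $\kappa$ and $\varepsilon$ this is $k\varepsilon-\sqrt{2k\varepsilon a}+O(\log k)$.

By (i), the baseline no longer determines the risk. Two uniform games with the same $\kappa\le1/2$ and different budgets have different exponents.

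The main term in (ii) reaches a level $b>0$ exactly when
$$k\varepsilon\ \ge\ \min_{j\ge1}\,(j+1)\Big(\frac a2+\frac bj\Big).$$
This threshold is $a+2b$ for $b\le a$, and it is $b+\sqrt{2ab}+O(a)$ in general.

## 7 Discussion and Conclusion

Under pure replace-one DP, group privacy describes the extraction of a uniform duplicated secret exactly up to a sharp threshold. Beyond it, the need to behave privately on mixed corpora forces additional misses, and their number depends on the list budget as well as the baseline.

The results have three limitations. They concern pure DP. The constructions are extremal mechanisms, and we claim neither that SGD produces them nor that the mechanism of Theorem 6.1 is efficient. Finally, the exponent $C$ in our proof is very large, so that upper bound is informative only asymptotically. Theorems 4.1 and 5.1 have no hidden constants.

We leave open whether $\beta^*=1/\Sigma$ for all parameters, and what the corresponding laws are under Gaussian DP.

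## Ethical Considerations

This work is mathematical and uses no data or deployed system. Every mechanism we construct satisfies its stated privacy guarantee, and the lower bounds strengthen what can be concluded from that guarantee.

## Appendix A: Proofs for Sections 3 and 4

### A.1 Proof of Lemma 3.2

Order the secrets. Read a document $(c,z)$ as $z$, and read every other document as the largest secret. Give the $k$ smallest values to the list mechanism. Release a model that continues $c$ with a uniformly random member of the resulting list. The protocol recovers the list from the model's conditionals.

For two neighboring datasets, both selections contain the $k-1$ smallest of the shared values. They therefore differ by at most one replacement, and the algorithm is $\varepsilon$-DP. If $\mathcal D$ avoids the prefix $c$, the selection in the game is $k$ copies of $z$. ∎

### A.2 Proof of Theorem 4.1

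**(i)** Draw $z_0,z_1,\dots$ independently from $\pi$, and independently of $S_-$. Let $\Pr_{\rm mix}$ refer to training on $S_-$ together with $\nu_j$ copies of $(c,z_j)$ for every $j$. Let $\Pr_j$ refer to training on $S_-$ together with $k$ copies of $(c,z_j)$. Run the same protocol in each case, and define
$$E_j=\{z_0,\dots,z_{j-1}\in\Lambda,\ z_j\notin\Lambda\}.$$

Under $\Pr_{\rm mix}$, all but finitely many $z_j$ are independent of $\Lambda$, and $\pi(\Lambda)\le\kappa<1$. So exactly one $E_j$ occurs almost surely. Given $S_-$ and all the secrets, the mixed dataset and the $j$-th dataset differ in at most $k-\nu_j$ records. Hence
$$1=\sum_j{\Pr}_{\rm mix}[E_j]\le\sum_je^{(k-\nu_j)\varepsilon}\,{\Pr}_j[E_j].$$
Under $\Pr_j$, the secrets $z_0,\dots,z_{j-1}$ are independent of $(z_j,\Lambda)$. Thus $\Pr_j[E_j]\le\kappa^j\beta$.

**(ii)** Draw $z_0,\dots,z_m$ without replacement. One of $E_0,\dots,E_m$ occurs because $|\Lambda|\le m$. Under $\Pr_j$, condition on $z_j$ and on a list that omits it. The earlier secrets are a sample without replacement from the other $N-1$, so they all lie in the list with probability at most $w_j$. The same display finishes the proof. ∎

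### A.3 Proof of Proposition 4.2

Let $P_{z,b}$ be the law of an $m$-set that contains $z$ with probability $b$ and is uniform given whether it does.

**(i)** A list computed from $S_-$ contains $z$ with probability at most $\kappa$. Adding one copy raises a success probability $b$ to at most $\bar f(b)$. This gives the lower bound.

For attainment, let $z$ be a most frequent secret after $c$, and let $g$ be its lead over the runner-up. Release $P_{z,\bar f^{\circ g}(\kappa)}$. An addition or removal changes $g$ by at most one. The leader changes only through $g=0$, where the law is uniform. The laws $P_{z,b}$ and $P_{z,\bar f(b)}$ have likelihood ratio in $[r,1/r]$, so the release is private.

After a bounded number of steps, each application of $\bar f$ multiplies $1-b$ by $r$. This gives the order $e^{-k\varepsilon}$.

**(ii)** Take $P_z=P_{z,1-\beta}$ with $\beta<1-\kappa$. The likelihood ratio of $P_z$ to $P_{z'}$ takes at most three values. It exceeds one exactly on the lists that contain $z$ and omit $z'$. These have probabilities
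$$p=(1-\beta)\frac{N-m}{N-1}\ \text{ under }P_z,\qquad p'=\frac{\beta m}{N-1}\ \text{ under }P_{z'}.$$
The Neyman–Pearson power curve is piecewise linear with interior vertices $(p',p)$ and $(1-p,1-p')$. The function $\bar f^{\circ k}$ is concave, and $\bar f^{-1}(y)=1-\bar f(1-y)$. It therefore suffices to have $p\le\bar f^{\circ k}(p')$.

Since $m\ge2$, some $k_0$ satisfies $\bar f^{\circ k_0}\big(1/(1+e^\varepsilon)\big)\ge\frac{N-m}{N-1}$. For large $k$, choose $\beta$ so that $p'=r^{k-k_0}/(1+e^\varepsilon)$. Then $\bar f^{\circ(k-k_0)}(p')=1/(1+e^\varepsilon)$, and the condition holds. ∎

## Appendix B: Proofs for Section 5

**Conventions.** From now on $\nu=(\nu_z)$ is the histogram given to a list mechanism, and $\mathbb E_B$ averages over a uniformly random $m$-set $B$. We specify a mechanism by weights $x(B\mid\nu)$ whose mean $\mathbb E_B\,x(B\mid\nu)$ does not depend on $\nu$. It outputs $B$ with probability proportional to its weight. It is $\varepsilon$-DP if one replacement changes each weight by a factor of at most $e^\varepsilon$.

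By Theorem 4.1 and Lemma 3.2, it suffices in each case to attain the reciprocal of one of the sums in (3).

### B.1 Case (a): the veto mechanism

Activate each of the $k$ records independently with probability $1-r$. Let $R$ be the set of distinct secrets among the active records. Put $x(B\mid\nu)=\mathbb E_R\,\psi(R,B)$, where
$$\psi(R,B)=\begin{cases}1,&R\subseteq B,\\ 0,&|R\setminus B|=1,\\ \rho_{|R|},&|R\setminus B|\ge2,\end{cases}\qquad \rho_j=\frac{\kappa-q_j}{\Pr_B[\,|R\setminus B|\ge2\,]}\quad\text{for }|R|=j\ge2.$$
The constants $\rho_j$ are needed only when $k\ge2$. In that case (a) forces $N-m\ge2$, so they are well defined.

**Step 1: the constants decrease.** Fix an order on the secrets. Let $X<Y$ be the positions of the first two secrets outside $B$. Then
$$\rho_j=\frac{\sum_{i=2}^j\Pr[X=i]}{\sum_{i=2}^j\Pr[Y=i]}.$$
For $2\le i\le m+2$,
$$\Pr[X=i]=\frac{(m)_{i-1}(N-m)}{(N)_i},\qquad \Pr[Y=i]=\frac{(i-1)(m)_{i-2}(N-m)(N-m-1)}{(N)_i},$$
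and both vanish for larger $i$. Their ratio $\frac{m-i+2}{(i-1)(N-m-1)}$ decreases in $i$. Hence $\rho_j$ is nonincreasing, and $\rho_2=m/(N-m-1)$. Condition (a) is equivalent to
$$(1-r^{k-1})\rho_2\le r^{k-1}. \tag{4}$$

**Step 2: normalization.** The mean $\mathbb E_B\,\psi(R,B)$ equals $1$ for $R=\emptyset$ and $\kappa$ for every other $R$. So $\mathbb E_B\,x(B\mid\nu)=\kappa+(1-\kappa)r^k$ for every $\nu$.

**Step 3: privacy.** Fix $B$ and $k-1$ of the records, and let $R$ now come from those records alone. Put
$$y=\mathbb E\,\psi(R,B),\qquad y_z=\mathbb E\,\psi(R\cup\{z\},B).$$
If the last record is $z$, the weight of $B$ is $ry+(1-r)y_z$. We claim that $y_z\le y$.

If $z\in B$, adding $z$ leaves $R\setminus B$ unchanged. Step 1 then gives $\psi(R\cup\{z\},B)\le\psi(R,B)$.

If $z\notin B$, then $\psi(R\cup\{z\},B)$ is zero for $R=\emptyset$ and at most $\rho_2$ otherwise. By (4), $y_z\le r^{k-1}=\Pr[R=\emptyset]\le y$.

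The weight therefore lies in $[ry,y]$ whatever the last record is.

**Step 4: value.** On $k$ copies of $z$, lists that contain $z$ have weight $1$, and the others have weight $r^k$. The miss probability is $\beta_{\rm grp}$.

**Necessity of (a).** Moving from $(k,0,\dots)$ to $(k-1,1,0,\dots)$ changes the sum in (3) by $(e^\varepsilon-1)(1-w_1e^{(k-1)\varepsilon})$. This is negative when (a) fails, and then $\beta^*\ge1/\Sigma>\beta_{\rm grp}$. ∎

### B.2 Case (b): one guess

Let $\ell\ge0$ be the least integer such that $d=k-2\ell$ satisfies $e^{(d-1)\varepsilon}\le N-1$. Then $d\ge0$. If $\ell=0$ we are in case (a), so assume $\ell\ge1$.

The veto mechanism on $d$ records has miss probability
$$\beta_d=\big(1+e^{d\varepsilon}/(N-1)\big)^{-1}.$$
For $d=0$ it outputs a uniform secret, and the formula still holds. Minimality of $\ell$ gives $e^{(d+1)\varepsilon}>N-1$, so $\beta_d\le1/(1+r)$.

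Form the truncated histogram $\tilde\nu_z=(\nu_z-\ell)_+$, and apply one of two rules.

1. If its total is at most $d$, pad it to $d$ records with a fixed secret and run the veto mechanism.
2. Otherwise it has exactly one positive entry, since two positive entries would give a total of at most $k-2\ell=d$. Write this entry as $\tilde\nu_z=d+i$ with $i\ge1$. Output $z$ with probability $1-r^i\beta_d$, and a uniform other secret otherwise.

Two neighbors that both fall under rule 1 have padded inputs that differ by at most one replacement.

Suppose instead that one of them falls under rule 2. The other has at least $\ell+d$ copies of $z$ and at most $\ell$ further records. Its output law is given by the formula of rule 2 for some $i'\ge0$ with $|i-i'|\le1$, because at $i'=0$ that formula agrees with the veto mechanism. The probability of each wrong output changes by a factor of at most $e^\varepsilon$. So does the probability of $z$, since $r(1-rp)\le1-p$ whenever $p\le1/(1+r)$.

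On $k$ copies of $z$ we have $i=\ell$. The miss probability is $r^\ell\beta_d=\big(e^{\ell\varepsilon}+e^{(k-\ell)\varepsilon}/(N-1)\big)^{-1}$. ∎

### B.3 Case (c): large $\varepsilon$

Let $g=\max_{z\notin B}\nu_z$. Give $B$ the weight $r^g$ if $g\ge1$, and a weight $\lambda(\nu)\in[r,1]$ if $g=0$. One replacement changes $g$ by at most one, so it changes the weight by a factor of at most $e^\varepsilon$.

We choose $\lambda(\nu)$ so that the mean weight is $Z=r+(1-r)q_k$. At $\lambda=r$ the mean is at most $r\le Z$. Write $\nu_{(0)}\ge\nu_{(1)}\ge\cdots$ for the sorted counts. By (1), the mean at $\lambda=1$ is
$$(1-\kappa)\sum_{j=0}^mw_jr^{\nu_{(j)}}=1-(1-\kappa)(1-r)\sum_{j=0}^m\ \sum_{0\le i<\nu_{(j)}}w_jr^i.$$
Since $w_{k-1}\ge r$, the $k$ largest of the numbers $w_jr^i$ are $w_0,\dots,w_{k-1}$. The mean is therefore at least $1-(1-r)(1-q_k)=Z$, and a suitable $\lambda$ exists by continuity.

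The miss probability is $(1-\kappa)r^k/Z$. This is the reciprocal of the sum in (3) at $(1,\dots,1,0,\dots,0)$. ∎

### B.4 Proof of Corollary 5.2

The baseline is at most $m2^{-H_\infty}$, so sufficiency follows from (2).

Now let the prior be uniform with $\log_2N<H_k^*$. If $m/N>\tau$, guessing already succeeds. Otherwise there is a least $k'\in\{1,\dots,k\}$ with
$$e^{k'\varepsilon}\frac m{N-m}>\frac\tau{1-\tau}.$$
Minimality and $\tau\le1/2$ give $e^{(k'-1)\varepsilon}\le(N-m)/m$. So case (a) holds for $k'$, and the veto mechanism has $\mathrm{Ext}>\tau$. Lemma 3.2 transfers it to $k$ copies. ∎

## Appendix C: Proofs for Section 6

### C.1 Proof of Theorem 6.1

The lower bound is Theorem 4.1(ii). For the upper bound put $t=k\varepsilon$, $a=\ln(N/m)$, and $L_j=\ln(1/q_j)$ for $0\le j\le m$. The increments
$$L_j-L_{j-1}=\ln\frac{N-j+1}{m-j+1}$$
are nondecreasing in $j$ and are at least $a\ge\ln2$.

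**Step 1: the height of the staircase.** Let $s$ be the $(k+1)$-st smallest, with multiplicity, of the numbers $L_j+i\varepsilon$ for $0\le j\le m$ and integers $i\ge0$. Let $J$ be the number of indices with $L_j\le s$, and put $s_j=s-L_j\ge0$ for $j<J$. Counting the numbers below $s$, and those at most $s$, gives
$$\sum_{j<J}\lceil s_j/\varepsilon\rceil\ \le\ k\ <\ \sum_{j<J}\big(\lfloor s_j/\varepsilon\rfloor+1\big). \tag{5}$$
Since $s_j\ge(J-1-j)a$, the left inequality implies $J-1\le k$ and $a\binom J2\le t$. Also $J\le m+1$. Thus $J\le J^*$.

By (5) we may choose $\nu_j\ge s_j/\varepsilon$ for all $j<J$ in (3). We have $w_j=q_jN/(N-j)\le2q_j$ and $\sum_{j\ge J}q_j\le2e^{-s}$. Hence
$$\Sigma\le2(J+2)\,e^{t-s}. \tag{6}$$
It remains to build a list mechanism with miss probability at most $(2J)^{O(1)}e^{s-t}$.

**Step 2: costs.** Let $\Gamma\ge0$ be a parameter, fixed in Step 5, and put $\theta_j=s_j+\Gamma+1$ for $j<J$. For a histogram $\nu$ write $u_z=\varepsilon\nu_z$, with sorted values $u_{(0)}\ge u_{(1)}\ge\cdots$.

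For a set $F$ of $j<J$ secrets, let $u^F_0\ge\dots\ge u^F_{j-1}$ be the values of its members. Define
$$\mathrm{in}_F=\sum_{i<j}(\theta_i-u^F_i)_+,\qquad \mathrm{out}_F=\sum_{z\notin F}(u_z-\theta_j)_+,\qquad \gamma_F=\max\{\mathrm{in}_F,\mathrm{out}_F\}.$$
All sets $F$ and $H$ below have fewer than $J$ members.

*One replacement changes $\gamma_F$ by at most $\varepsilon$.* Adding a record lowers $\mathrm{in}_F$ by an amount in $[0,\varepsilon]$ and raises $\mathrm{out}_F$ by an amount in $[0,\varepsilon]$. Removing a record acts in the opposite directions. So a replacement moves each of the two quantities by at most $\varepsilon$.

*Every histogram has a set of cost zero.* If $u_{(j)}>\theta_j$ for all $j<J$, then $\nu_{(j)}\ge\lfloor s_j/\varepsilon\rfloor+1$ for all these $j$, contrary to (5). Take the first $j$ with $u_{(j)}\le\theta_j$. The $j$ most frequent secrets then form a set of cost zero.

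**Step 3: light secrets.** Call $z$ *heavy* if $u_z>1$ and *light* otherwise. Call a set heavy if all its members are heavy. Suppose $F$ has a light member, and let $H$ be the set of its heavy members. We claim that
$$\gamma_F\ \ge\ L_{|F|}-L_{|H|}+\max\{\gamma_H,\Gamma\}. \tag{7}$$
Put $i=|H|$, $j=|F|$ and $g=L_j-L_i=\theta_i-\theta_j>0$. The first $i$ sorted values of $F$ are those of $H$, and the next is at most $1$. Therefore
$$\mathrm{in}_F\ge\mathrm{in}_H+\theta_i-1\ge\mathrm{in}_H+g+\Gamma.$$
Any secret that contributes to $\mathrm{out}_H$ is heavy and outside $H$, so it is outside $F$. It contributes $g$ more to $\mathrm{out}_F$. Hence $\mathrm{out}_F\ge\mathrm{out}_H+g$ whenever $\mathrm{out}_H>0$. These two bounds prove (7).

**Step 4: heavy sets have small total weight.**

**Lemma C.1.** There is $K=(2J)^{O(1)}$, with $K\ge1$ and depending only on $J$, such that for every $\Gamma\ge0$ and every histogram,
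$$\mathbb E_B\ \max_{H\subseteq B,\ H\text{ heavy}}\ \frac{e^{-\gamma_H/8}}{q_{|H|}}\ \le\ K.$$

*Proof.* We bound each size $j$ separately and add the bounds. The empty set contributes at most $1$, so let $1\le j<J$.

Fix a ranking of the secrets by count, and let $T$ consist of ranks $0,\dots,j-1$. For $|H|=j$, let $P$ be the set of ranks in $T\setminus H$. Put $h=|P|$ and
$$W(P)=\sum_{l\in P}(L_j-L_l).$$
Since $u^H_l\le u_{(l)}$,
$$2\gamma_H\ \ge\ \mathrm{in}_H+\mathrm{out}_H\ \ge\ \sum_{l\in P}\big[(\theta_l-u^H_l)+(u_{(l)}-\theta_j)\big]\ \ge\ W(P).$$

*Sets with $h\ge63$.* The function $i\mapsto L_j-L_{j-i}$ is concave and vanishes at $0$. So
$$W(P)\ge\sum_{i=1}^h(L_j-L_{j-i})\ge\frac{h+1}2(L_j-L_{j-h}),$$
which gives $q_{j-h}/q_j\le e^{W(P)/32}$.

The event $H\subseteq B$ implies $T\cap H\subseteq B$. The latter event depends only on $P$ and has probability $q_{j-h}$. Using $L_j-L_l\ge(j-l)\ln2$, these sets contribute at most
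$$\sum_{P:\,|P|\ge63}\frac{q_{j-|P|}}{q_j}\,e^{-W(P)/16}\ \le\ \sum_Pe^{-W(P)/32}\ \le\ \prod_{i\ge1}\big(1+2^{-i/32}\big).$$
The last product is an absolute constant.

*Sets with $h\le62$.* Put $\phi=\theta_{J-2}$ and
$$Q=\sum_{z\text{ heavy}}e^{-(\phi-u_z)_+/8}.$$
Every threshold in $\mathrm{in}_H$ is at least $\phi$, so $\gamma_H\ge\sum_{z\in H\setminus T}(\phi-u_z)_+$. The set $H$ is determined by $P$ and by the $h$ heavy secrets in $H\setminus T$. Since $\Pr_B[H\subseteq B]=q_j$, these sets contribute at most $\sum_{h=0}^{62}(JQ)^h$.

It remains to show that $Q\le8J^2$. The sequence $s_j$ is concave, with $s_0=s$ and $s_{J-1}\ge0$. Hence $\phi\ge s_{J-2}\ge s/(J-1)$. By (5),
$$k<J(s/\varepsilon+1)\le J^2\max\{1,\phi/\varepsilon\}.$$
If $\varepsilon\ge\phi$, then $Q\le k\le J^2$. Otherwise $\sum_zu_z=t\le J^2\phi$. For $u\ge1$ we have
$$\phi\le u+(\phi-u)_+\le8u\,e^{(\phi-u)_+/8}.$$
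Therefore $Q\le\sum_z8u_z/\phi\le8J^2$. ∎

**Step 5: the mechanism.** Set
$$\Gamma=8\ln(12K^3),\qquad M=4K^2e^{3\Gamma/4}.$$
For $\lambda\ge0$ define
$$x_\lambda(B\mid\nu)=\max_{F\subseteq B,\ |F|<J}\ \frac{\min\{Me^{-\gamma_F},\ \lambda e^{-\gamma_F/4}\}}{q_{|F|}}. \tag{8}$$
The mean $\mathbb E_B\,x_\lambda$ is continuous and nondecreasing in $\lambda$, and it vanishes at $\lambda=0$. A set of cost zero shows that it is at least $1$ at $\lambda=1$. Let $\lambda(\nu)\le1$ be the least value at which the mean equals $1$. The mechanism uses the weights $x_{\lambda(\nu)}(B\mid\nu)$.

Call $F$ *cheap* if $\gamma_F\le\Gamma$ and *expensive* otherwise. Let $F$ be expensive, with heavy part $H$. By (7), or trivially if $F=H$, its term in (8) is at most
$$\frac{Me^{-\max\{\gamma_H,\Gamma\}}}{q_{|H|}}\ \le\ Me^{-7\Gamma/8}\,\frac{e^{-\gamma_H/8}}{q_{|H|}}.$$
By Lemma C.1, the maximum in (8) over expensive sets has mean at most
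$$Me^{-7\Gamma/8}K=4K^3e^{-\Gamma/8}=\tfrac13. \tag{9}$$
Cheap sets are heavy by (7), so the maximum over cheap sets has mean at most $\lambda K$. Thus $1\le\frac13+\lambda(\nu)K$, and
$$\frac{2}{3K}\le\lambda(\nu)\le1. \tag{10}$$

**Step 6: privacy.** We show that neighbors $\nu,\nu'$ satisfy
$$\lambda(\nu')\le e^{3\varepsilon/4}\lambda(\nu). \tag{11}$$
If $e^{3\varepsilon/4}\ge2K$, this follows from (10). Otherwise $e^{3\varepsilon/2}\le4K^2$. Put $\lambda=\lambda(\nu)$ and $\lambda'=e^{3\varepsilon/4}\lambda$.

Pass from $(\lambda,\nu)$ to $(\lambda',\nu')$ in (8). The first argument of each minimum is multiplied by at least $e^{-\varepsilon}$, and the second by at least $e^{\varepsilon/2}$. So every weight is multiplied by at least $e^{-\varepsilon}$.

If $F$ is cheap at $\nu$, then
$$Me^{-\gamma_F}\ge4K^2e^{-\gamma_F/4}\ge e^{3\varepsilon/2}\,\lambda e^{-\gamma_F/4}.$$
Its whole term is therefore multiplied by at least $e^{\varepsilon/2}$. By (9), the lists whose maximum at $(\lambda,\nu)$ is attained by a cheap set account for at least $2/3$ of the mean. Hence
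$$\mathbb E_B\,x_{\lambda'}(B\mid\nu')\ \ge\ \tfrac23e^{\varepsilon/2}+\tfrac13e^{-\varepsilon}\ \ge\ 1,$$
where the last step is the AM–GM inequality. This proves (11).

By (11) in both orders and Step 2, one replacement changes each argument of each minimum in (8) by a factor of at most $e^\varepsilon$. Minima and maxima preserve this property. The mechanism is $\varepsilon$-DP.

**Step 7: value.** Let the input be $k$ copies of $z$, and let $z\notin B$. Every $F\subseteq B$ of size $j<J$ has $\gamma_F\ge\mathrm{out}_F\ge t-\theta_j$. Its term in (8) is at most
$$Me^{L_j+\theta_j-t}=Me^{\Gamma+1}e^{s-t}.$$
The weights have mean $1$, so the same quantity bounds the miss probability. Now $Me^{\Gamma+1}$ is a fixed polynomial in $K$. Together with Lemma 3.2 and (6), this gives
$$\frac{e^{s-t}}{2(J+2)}\ \le\ \frac1\Sigma\ \le\ \beta^*(N,m,k)\ \le\ (2J)^{O(1)}e^{s-t}. \tag{12}$$
Since $J\le J^*$, the theorem follows. ∎

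### C.2 Proof of Corollary 6.2

Define
$$\sigma=\min_{0\le j\le m}\frac{t+L_0+\dots+L_j}{j+1}.$$
The left side of (5) gives $\sum_{i\le j}(s-L_i)\le t$ for every $j\le m$. The right side gives $t<\sum_{i<J}(s+\varepsilon-L_i)$. Therefore $s\le\sigma<s+\varepsilon$, and (12) becomes
$$\ln\frac1{\beta^*(N,m,k)}=t-\sigma+O\big(\varepsilon+\ln(2J)\big). \tag{13}$$

**(i)** Here $J\le m+1$. For large $k$, the minimum defining $\sigma$ is attained at $j=m$. So the right side of (13) is $\frac m{m+1}t+O(1)$.

**(ii)** Put
$$\sigma_\infty=\min_{j\ge0}\Big(\frac t{j+1}+\frac{ja}2\Big),\qquad a=\ln(1/\kappa).$$
The main term in the statement is $t-\sigma_\infty$.

To bound $\beta^*_\kappa$ from above, take $m=\lfloor\kappa N\rfloor$ and let $N\to\infty$. Each $L_j$ tends to $ja$, so $\limsup\sigma\le\sigma_\infty$. Also $J\le1+\sqrt{2t/a}$ for every $N$. Now apply (13).

To bound $\beta^*_\kappa$ from below, repeat Step 1 with $L_j=ja$ for all $j\ge0$, using Theorem 4.1(i) in place of (3). Every prior and budget with baseline at most $\kappa$ then satisfies $\beta\ge e^{s-t}/(J+2)$. As above, $s>\sigma_\infty-\varepsilon$ and $J\le1+\sqrt{2t/a}$.

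Finally, AM–GM gives $\sigma_\infty\ge\sqrt{2at}-a/2$, and the choice $j+1=\lceil\sqrt{2t/a}\,\rceil$ gives $\sigma_\infty\le\sqrt{2at}$. ∎
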